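\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\aA}{{\mathcal A}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\PN}{{\mathsf P}_N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Control of the Burgers equation by two Fourier modes: polynomial cost and exact reachable sets}
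\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the viscous Burgers equation on $(0,\pi)$ with the Dirichlet condition, a given force~$h$, and a control in the span of $\sin x$ and $\sin 2x$. It is known to be approximately controllable, with exact control of finitely many functionals. We strengthen this result in two ways. First, for any $h\in L^1_tL^2_x$ and any initial state, the first~$N$ Fourier coefficients of a target in a fixed ball of~$L^2$ can be attained by a smooth control of size $O(N^K)$, where $K$ is an absolute constant. If $h\in L^2_tL^2_x$ and the target has regularity $s\in(0,1]$, then accuracy~$\e$ costs $O(\e^{-K/s})$, and some such targets require a cost of order at least $\e^{-1/s}$. Second, assuming that $h$ vanishes near the final time~$T$, we determine for each $\mu>1$ the exact set of states reachable by controls whose two components are $O((T-t)^{\mu-2})$ and $O((T-t)^{2\mu-2})$. These are the states whose Cole--Hopf transform is an entire function of $y=\cos x$ bounded by $C\exp(C|y|^{1/\mu})$.
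\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}
Agrachev and Sarychev~\cite{AS05,AS06} discovered that a force acting on a few Fourier modes suffices to control the 2D Navier--Stokes system approximately, and to control its finite-dimensional projections exactly. Their method has since been adapted to many equations and, recently, to localised forces~\cite{BDP}. Shirikyan~\cite{Sh} worked it out for the problem
\begin{equation}\label{B}
\p_tu-\nu\p_x^2u+u\,\p_xu=h(t,x)+\eta(t,x),\qquad u(t,0)=u(t,\pi)=0,
\end{equation}
where $\nu>0$, the force $h\in L^1_tL^2_x$ is given, and the control is
\[
\eta(t,x)=\eta_1(t)\sin x+\eta_2(t)\sin2x .
\]
His main result \cite[Theorem~3.3]{Sh} says that, in any time $T>0$, any initial state can be brought $\e$-close to a target $\hat u\in L^2$, while a continuous functional $F:L^2\to\R^d$ with a local right inverse at~$\hat u$ takes exactly the value~$F(\hat u)$. The theorem gives no bound on the control, and it does not say which targets can be reached exactly. We address both questions without enlarging the control space.

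The first result holds for every $h\in L^1_tL^2_x$. For targets in a fixed ball of~$L^2$ and arbitrary initial states, the first~$N$ modes can be controlled exactly at a cost $O(N^K)$, with an explicit bound on the remaining error. The construction recovers the theorem of~\cite{Sh}. For $h\in L^2_tL^2_x$ and targets of regularity $s\in(0,1]$, it gives the cost $O(\e^{-K/s})$ for accuracy~$\e$. We also prove a worst-case lower bound of order $\e^{-1/s}$ for $h=0$, so that a power law is the correct scale; see Section~\ref{s2}. The usual argument generates the modes one after another, with faster oscillations at every step. We use only two such steps, whatever~$N$ is.

The second result requires $h=0$ near~$T$. We prove in Section~\ref{s3} that, for each $\mu>1$, the states reachable by controls satisfying
\begin{equation}\label{Umu}
|\eta_1(t)|\le C(T-t)^{\mu-2},\qquad |\eta_2(t)|\le C(T-t)^{2\mu-2}
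\end{equation}
for some~$C$ are exactly the functions
\begin{equation}\label{poles}
\hat u(x)=2\nu\sum_j\frac{\sin x}{\cos x-y_j},\qquad |y_j|\ge c\,j^{\mu}\ \text{ for some }c>0 .
\end{equation}
Here $\{y_j\}\subset\C\setminus[-1,1]$ is an empty, finite or infinite sequence, invariant under conjugation. The condition $\mu>1$ is precisely what makes the bounds~\eqref{Umu} integrable. Global exact controllability to trajectories follows when $h$ vanishes, or is a bounded multiple of $\sin x$, on some time interval.

Let us compare this with the closest results on exact controllability that we know. For the Burgers equation, Marbach proved small-time global null controllability by a space-independent force together with a boundary control~\cite{M14}, and found an obstruction when the boundary control is removed~\cite{M18}. The Cole--Hopf transformation turns~\eqref{B} into a heat equation with bilinear control; see also~\cite{DT} for a bilinear approach to the Burgers equation. For bilinear heat equations, local exact controllability to eigensolutions is proved in~\cite{ACU}. Duca, Pozzoli and Urbani~\cite{DPU} obtained small-time exact controllability from positive states to the ground state on the circle, and Nersesyan~\cite{N26} established global exact controllability of nonlinear Schr\"odinger equations. In~\cite{DPU,N26}, the trigonometric potentials are supplemented by two potentials whose Fourier coefficients have polynomial lower bounds, so that the linearised equation is controllable. In our problem, the linearisation at zero controls two modes only. For boundary controls, the reachable set of the linear heat equation was identified by Hartmann and Orsoni~\cite{HO}, and Laurent and Rosier~\cite{LRo} showed that small holomorphic states are reachable for nonlinear equations, including that of Burgers.

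Several ingredients of the proofs are borrowed. Section~\ref{s2} uses Coron's return method~\cite{C}, in the form of a linear test for a transport equation as in Nersesyan~\cite{N21}; diffeomorphisms play a related role in~\cite{BP}. Lemma~\ref{l:remove} is a quantitative form of the extension and convexification steps of~\cite{AS05,Sh}, and the use of Brouwer's theorem comes from the same papers. Section~\ref{s3} alternates control and dissipation in the manner of Lebeau and Robbiano~\cite{LR}. It also relies on the classical finite-dimensional invariant subspaces of the Whittaker--Hill operator~\cite{MW} and on their $\mathfrak{sl}_2$ structure~\cite{T}.

Three questions remain open here. We do not find the best exponent~$K$. For unweighted $L^p$ controls we obtain inner and outer bounds on the reachable set, which do not coincide. Finally, we make no claim about exact controllability for a general force~$h$.

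\smallskip
Section~\ref{s1} collects estimates for the Cauchy problem. Sections~\ref{s2} and~\ref{s3} contain the two main theorems and their proofs. Two finite-dimensional lemmas are postponed to the appendix.

\subsection*{Notation}
We set $J_T=[0,T]$ and $E=\operatorname{span}\{\sin x,\sin2x\}$. The norm of $L^2=L^2(0,\pi)$ is $\|\cdot\|$, its closed ball of radius~$R$ about zero is $B(R)$, and $\|\cdot\|_\infty$ is the supremum norm. The orthogonal projection onto the span of $\sin kx$, $k\le N$, is denoted by~$\PN$.

\smallskip\noindent
Cole--Hopf transforms, their logarithms, and potentials are real, even, $2\pi$-periodic functions of~$x$; the Sobolev spaces $H^m$ refer to such functions. For $f=\sum_{k\ge0}f_k\cos kx$ and $r\ge1$, we write
\[
|f|_r=\sum_{k\ge0}|f_k|\,r^k,\qquad \Pi_nf=\sum_{k\le n}f_k\cos kx,
\]
and $\PP_n$ stands for the range of~$\Pi_n$. On~$\PP_n$, the operator $e^{t\p_x^2}$ is defined for all real~$t$. The value of a constant~$C$ may change from line to line.

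\section{Cauchy problem}\label{s1}
\subsection{Well-posedness and the Cole--Hopf transformation}
For $u_0\in L^2$ and $f\in L^1(J_T,L^2)$, problem~\eqref{B} with right-hand side~$f$ and initial state~$u_0$ has a unique solution $u(t)=\RR_t(u_0,f)$ in $C(J_T,L^2)\cap L^2(J_T,H_0^1(0,\pi))$. The solution map is bounded and Lipschitz continuous on bounded sets; see \cite[Theorem~1.1 and Remark~1.2]{Sh}. Define
\[
\HH(u)(x)=c\exp\Bigl(-\frac1{2\nu}\int_0^xu(y)\,dy\Bigr),\qquad 0\le x\le\pi,
\]
where $c>0$ is chosen so that the mean value is~$1$. The map $\HH:L^2\to H^1$ is injective, and both $\HH$ and $\log\HH$ are Lipschitz continuous on bounded sets. The substitution $u(t,x)=\nu\tilde u(\nu t,x)$ reduces~\eqref{B} to the case of unit viscosity. {\it In the rest of this section and in all proofs we take $\nu=1$.}

\begin{proposition}\label{p:CH}
Let $V\in L^1(J_T,H^1)$ and let $\psi(0)\in H^1$ be positive. Then the equation
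\begin{equation}\label{heat}
\p_t\psi=\p_x^2\psi+V\psi
\end{equation}
has a unique solution $\psi\in C(J_T,H^1)\cap L^2(J_T,H^2)$. It is positive, and $u=-2\p_x\psi/\psi$ is the solution of the Burgers equation with right-hand side $-2\p_xV$. The function $S=\log\psi$ satisfies
\begin{equation}\label{HJ}
\NN(S):=\p_tS-\p_x^2S-(\p_xS)^2=V .
\end{equation}
If $S,S'$ correspond to potentials $V,V'$, then
\begin{equation}\label{comp}
\|S(t)-S'(t)\|_\infty\le\|S(0)-S'(0)\|_\infty+\int_0^t\|V-V'\|_\infty\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Since $H^1$ is an algebra, the series obtained by iterating Duhamel's formula converges in $C(J_T,H^1)$. The energy estimate gives uniqueness and the bound in $L^2(J_T,H^2)$. Adding a function $c(t)$ to~$V$ multiplies $\psi$ by $\exp\int_0^tc$, so the potentials may be assumed non-negative. Every term of the series is then non-negative and monotone in $\psi(0)$ and~$V$. This yields positivity and~\eqref{comp}. The equations for $S$ and~$u$ follow by differentiation.
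\end{proof}

We write $V_h=-\frac12\int_0^xh\,dy$ for the potential of a force~$h$.

\begin{lemma}\label{l:smooth}
{\rm(i)} If $h\in L^1(J_T,L^2)$, then $\|\RR_t(u_0,h)\|\le C$ for $T/2\le t\le T$, where $C$ does not depend on $u_0\in L^2$.

{\rm(ii)} Let $\theta,\delta\in(0,1]$, $\hat u\in B(R)$ and $\|h\|_{L^1(J_\theta,L^2)}\le R$. If $S_0\in H^1$ satisfies $\|S_0-\log\HH(\hat u)\|_\infty\le\delta$, then
\[
\|\RR_\theta(-2\p_xS_0,h)-\RR_\theta(\hat u,h)\|\le C_R\,\theta^{-1/2}\delta .
\]
\end{lemma}

\begin{proof}
(i) For $t\ge T/4$, the heat kernel of the circle lies between two positive constants, and hence so does $e^{t\p_x^2}\HH(u_0)$. By~\eqref{comp}, the solution of~\eqref{HJ} with $V=V_h$ and $S(0)=\log\HH(u_0)$ satisfies $|S|\le C$ for $T/4\le t\le T$. Integrating~\eqref{HJ} over $[T/4,T/2]\times[0,\pi]$, we get $\int_{T/4}^{T/2}\|u\|^2dt\le C$. Thus $\|u(t)\|\le C$ at some time $t\le T/2$, and therefore at all later times.

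(ii) Let $\psi,\tilde\psi$ solve~\eqref{heat} with $V=V_h$ and initial data $e^{S_0}$, $\HH(\hat u)$. Both lie between two positive constants, and $\tilde\psi$ is bounded in~$H^1$. The difference $\xi=\psi-\tilde\psi$ solves~\eqref{heat} with $\|\xi(0)\|\le C\delta$, so the energy estimate gives $\int_0^\theta\|\xi\|_{H^1}^2dt\le C\delta^2$. Hence $\|\xi(t)\|_{H^1}\le C\theta^{-1/2}\delta$ for some $t\le\theta$. The flow of~\eqref{heat} is bounded in~$H^1$, so the same bound holds at $t=\theta$. It remains to use the identity
$\p_x\psi/\psi-\p_x\tilde\psi/\tilde\psi=\p_x\xi/\psi-\xi\,\p_x\tilde\psi/(\psi\tilde\psi)$.
\end{proof}

\subsection{An estimate in analytic norms}
\begin{lemma}\label{l:growth}
Let $P$ solve the equation
\[
\p_tP=\nu_0\,\p_x^2P-2\alpha(t)\sin x\,\p_xP+\bigl(a(t)\cos x+b(t)\cos2x\bigr)P+F
\]
on $[t_0,t_1]$, where $\nu_0>0$, $\alpha$ is bounded, $a,b$ are integrable, and $F$ is continuous with values in some~$\PP_l$. For a $C^1$ function $r(t)\ge1$, set
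\[
m(t)=\max_{k\ge0}\bigl\{-\nu_0k^2+k(\dot r/r+2|\alpha|r)\bigr\}+|a|r+|b|r^2 .
\]
Then
\[
|P(t_1)|_{r(t_1)}\le\exp\Bigl(\int_{t_0}^{t_1}m\,dt\Bigr)\Bigl(|P(t_0)|_{r(t_0)}+\int_{t_0}^{t_1}|F|_{r(t)}\,dt\Bigr).
\]
\end{lemma}

\begin{proof}
We have $|\sin x\,\p_x\cos kx|_r\le kr^{k+1}$ and $|\cos jx\cos kx|_r\le r^{j+k}$. Every Galerkin approximation therefore satisfies $\frac d{dt}|P|_{r}\le m|P|_r+|F|_r$ almost everywhere. Apply Gronwall's inequality. The approximations converge coefficientwise to~$P$, and Fatou's lemma finishes the proof.
\end{proof}

\section{Approximate controllability at polynomial cost}\label{s2}
\subsection{Statement of the results and plan of the proof}
Fix $T,\nu>0$ and $h\in L^1(J_T,L^2)$. For $\hat u\in L^2$ and $N\ge T^{-1/2}$, set
\[
\e_N(\hat u)=\|\hat u-\PN\hat u\|+\int_{T-N^{-2}}^T\|h(t)\|\,dt+\frac1N .
\]
This quantity tends to zero as $N\to\infty$, uniformly on compact subsets of~$L^2$.

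\begin{theorem}\label{t:cost}
There is an absolute constant~$K$ with the following property. For any $R>0$ there are $C$ and~$N_0$, depending on $T,\nu,h,R$, such that for each $N\ge N_0$ one can find a continuous map $\varPsi_N:L^2\times B(R)\to C(J_T,E)$ whose values $\eta=\varPsi_N(u_0,\hat u)$ belong to $C_0^\infty((0,T),E)$ and satisfy
\begin{equation}\label{cost}
\|\eta\|_\infty\le CN^K,\qquad \|\RR_T(u_0,h+\eta)-\hat u\|\le C\e_N(\hat u).
\end{equation}
\end{theorem}

For $0<s\le1$, let $\BB_s(R)$ be the set of $\hat u\in B(R)$ such that $\|\hat u-\PN\hat u\|\le RN^{-s}$ for all~$N$. If $h\in L^2(J_T,L^2)$, then $\e_N\le CN^{-s}$ on~$\BB_s(R)$, so accuracy $\e\le1$ is achieved at a cost at most $C\e^{-K/s}$.

As in~\cite{Sh}, we call $\hat u$ a {\it regular point\/} of a continuous map $F:L^2\to\R^d$ if $F$ has a continuous right inverse~$F^{-1}$, defined on a closed ball of positive radius about $F(\hat u)$, with $F^{-1}(F(\hat u))=\hat u$.

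\begin{corollary}\label{c:func}
{\rm(a)} After enlarging $C$ and~$N_0$, for any $u_0\in L^2$, $\hat u\in B(R)$ and $N\ge N_0$ there is $\eta\in C_0^\infty((0,T),E)$ satisfying~\eqref{cost} and $\PN\RR_T(u_0,h+\eta)=\PN\hat u$.

{\rm(b)} Let $\hat u$ be a regular point of~$F$. For any $u_0\in L^2$ and $\e\in(0,1]$ there is $\eta\in C_0^\infty((0,T),E)$ such that
\[
\|\RR_T(u_0,h+\eta)-\hat u\|<\e,\qquad F\bigl(\RR_T(u_0,h+\eta)\bigr)=F(\hat u).
\]
If, in addition, $h\in L^2(J_T,L^2)$, the maps $F$ and~$F^{-1}$ are Lipschitz continuous, and $F^{-1}$ takes values in~$\BB_s(R)$, then one can have $\|\eta\|_\infty\le C\e^{-K/s}$ with $C$ independent of $\e$ and~$u_0$.
\end{corollary}

The first assertion of~(b) is \cite[Theorem~3.3]{Sh}. The next result shows that a power of~$1/\e$ cannot be avoided. Note that $N^{-s}\sin Nx\in\BB_s(2)$.

\begin{proposition}\label{p:lower}
For each $s\in(0,1]$ there is $c>0$ such that, for all large~$N$, any $\eta\in L^1(J_T,E)$ with $\|\RR_T(0,\eta)-N^{-s}\sin Nx\|\le cN^{-s}$ satisfies $\|\eta\|_{L^1(J_T,E)}\ge cN$.
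\end{proposition}

\smallskip\noindent
{\it Plan of the proof of Theorem~\ref{t:cost}.}
We work with Eq.~\eqref{HJ}, in which $E$-valued forces correspond to $\PP_2$-valued potentials. By~\eqref{comp}, errors are never amplified, so it suffices to build approximate solutions.

Let $M\ge2$ be an integer and let $S_0,\hat S$ vary in a fixed ball of~$H^1$. A family of smooth functions depending on $(M,S_0,\hat S)$ is called {\it tame\/} if, for each~$m$, it is continuous in $(S_0,\hat S)$ with respect to the $C^m$ norm, and that norm is at most $C_mM^{K_m}$. Here the exponents~$K_m$ are absolute, while $C_m$ may depend on the ball. Let $\sigma=M^{-K_0}$ and $\tau=(M+1)\sigma$, where $K_0\ge4$ is an absolute constant fixed below; then $\tau\le M^{-2}$.

\begin{definition}
For $k\in\{2,3,4\}$, a {\it $k$-approximation\/} is a tame pair $(\bar S,V)$, defined for $t\in J_\tau$, such that $V$ is $\PP_k$-valued, vanishes outside $[2^{k-4}\sigma,\tau-2^{k-4}\sigma]$, and
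\begin{equation}\label{approx}
\|\bar S(0)-S_0\|_\infty+\|\bar S(\tau)-\hat S\|_\infty+\int_0^\tau\|\NN(\bar S)-V\|_\infty\,dt\le CM^{-1/2}.
\end{equation}
\end{definition}

\underline{\sl Step 1: Transport}. With four modes, one can transport the state by the flows of $\sin x$ and $\sin2x$. In logarithmic time these flows turn $\cos x$ into a sharp step located at a prescribed point, and a sum of steps approximates $\hat S-S_0$.

\begin{lemma}\label{l:four}
If $K_0$ is large enough, a $4$-approximation exists.
\end{lemma}

\underline{\sl Step 2: Removal of the highest mode}. Each of the two extra modes is replaced by oscillations of the lower ones.

\begin{lemma}\label{l:remove}
Let $k\in\{2,3\}$. If a $(k+1)$-approximation exists, then so does a $k$-approximation.
\end{lemma}

\underline{\sl Step 3: Smoothing}. A short period without control converts uniform closeness of~$S$ into $L^2$-closeness of~$u$.

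\subsection{Transport}
We prove Lemma~\ref{l:four}. Let $\varphi_1^s$ and~$\varphi_2^s$ be the flows on the circle of the vector fields $\sin x$ and $-\frac12\sin2x$. On $(0,\pi)$, the first adds~$s$ to $\ell(x)=\log\tan\frac x2$, and the second multiplies $\cot x=-\sinh\ell(x)$ by~$e^s$. Set $x_j=j\pi/M$ and, for $1\le j\le M-1$,
\[
s_j=-\ell(x_j),\qquad \Phi_j=\varphi_2^{2\log M}\circ\varphi_1^{s_j},\qquad \Theta_j=\tfrac12(1-\cos\Phi_j).
\]
Note that $|s_j|\le\log M$. Since $\ell'\ge1$, for $|x-x_j|\ge\pi/M$ we have
$|\cot\Phi_j(x)|=M^2|\sinh(\ell(x)-\ell(x_j))|\ge M$. Therefore $0\le\Theta_j\le1$, and on $[0,\pi]$
\begin{equation}\label{step}
\Theta_j\le M^{-1}\ \text{ for }x\le x_{j-1},\qquad \Theta_j\ge1-M^{-1}\ \text{ for }x\ge x_{j+1}.
\end{equation}

By the Cauchy--Schwarz inequality, $\|S_0-\Pi_MS_0\|_\infty\le CM^{-1/2}$. The function $G=\hat S-\Pi_MS_0$ is bounded in~$H^1$, so it varies by at most $CM^{-1/2}$ on each interval $[x_{j-1},x_j]$. Put $d_j=G(x_j)-G(x_{j-1})$. It follows from~\eqref{step} that
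\begin{equation}\label{steps}
\Bigl\|G-G(0)-\sum_{j=1}^{M-1}d_j\Theta_j\Bigr\|_\infty\le CM^{-1/2}.
\end{equation}

We now define a path of odd diffeomorphisms $\Phi(s)$, $0\le s\le M+1$, equal to the identity outside $[1,M]$. Divide $[j,j+1]$, $1\le j\le M-1$, into five equal parts. On these parts we successively run $\varphi_1$ for time~$s_j$, run $\varphi_2$ for time $2\log M$, rest at~$\Phi_j$, undo~$\varphi_2$, and undo~$\varphi_1$. The speeds are multiples of translates of a fixed smooth bump of integral one. The velocity field $Y=\p_s\Phi\circ\Phi^{-1}$ takes values in~$E$. Let $F(s,x)$ vanish outside the rest periods, and during the $j$th of them let it equal the bump times
\[
\frac{G(0)}{M-1}+\frac{d_j}2(1-\cos x).
\]
The solution of $\p_sg+Y\p_xg=F$, $g(0)=\Pi_MS_0$, is given by
\[
g(s)\circ\Phi(s)=\Pi_MS_0+\int_0^sF(s')\circ\Phi(s')\,ds'.
\]
By~\eqref{steps}, $\|g(M+1)-\hat S\|_\infty\le CM^{-1/2}$. The $C^m$ norm of $\varphi_i^s$ is at most $C_me^{C_m|s|}$, and each $\Phi(s)^{\pm1}$ is a composition of two such maps with times at most $2\log M$ in modulus. Hence $Y$, $F$ and~$g$ are tame.

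Let $W(s)\in\PP_2$ have zero mean and satisfy $2\p_xW=-Y$. Set $\bar S(t)=\sigma^{-1}W(s)+g(s)$ with $s=t/\sigma$. Then
\[
\NN(\bar S)=V-\p_x^2g-(\p_xg)^2,\qquad
V=\sigma^{-2}\bigl(\p_sW-(\p_xW)^2\bigr)+\sigma^{-1}\bigl(F-\p_x^2W\bigr).
\]
The potential $V$ is $\PP_4$-valued and supported in $[\sigma,\tau-\sigma]$. Since $g$ is tame and does not depend on~$K_0$, the integral in~\eqref{approx} is at most $CM^{-1}$ for a large absolute~$K_0$. This proves the lemma.\qed

\subsection{Removal of the highest mode}
We prove Lemma~\ref{l:remove}. Let $(\bar S,V)$ be a $(k+1)$-approximation, and write $V=\Pi_kV+v(t)\cos(k+1)x$. Take a tame cut-off $\chi(t)$ equal to~$1$ on $[2^{k-3}\sigma,\tau-2^{k-3}\sigma]$ and supported in $[2^{k-4}\sigma,\tau-2^{k-4}\sigma]$. For $A,\omega\ge1$, set
\[
\zeta=A\chi\cos x-\frac{2v}{kA}\cos kx,\qquad Z=\zeta\cos\omega t .
\]
Since $\chi v=v$, we have
\[
(\p_x\zeta)^2=q+2v\cos(k+1)x+4A^{-2}v^2\sin^2kx,
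\]
where $q=A^2\chi^2\sin^2x-2v\cos(k-1)x$ belongs to~$\PP_k$. It follows that
\[
\NN(\bar S+Z)=V'+\bigl(\NN(\bar S)-V\bigr)-4A^{-2}v^2\sin^2kx\,\cos^2\omega t-f_1\cos\omega t-f_2\cos2\omega t,
\]
where $f_1=2\p_x\zeta\,\p_x\bar S$, $f_2=v\cos(k+1)x$, and
\[
V'=\Pi_kV+\p_tZ-\p_x^2Z-q\cos^2\omega t\in\PP_k .
\]
Choose for $A$ a power of~$M$ such that $A^{-2}v^2\le CM^{-1}$. To cancel the two oscillating terms, add the corrector $Z'=\omega^{-1}(f_1\sin\omega t+\frac12f_2\sin2\omega t)$. This changes $\NN(\bar S+Z)$ by
\[
\p_tZ'-\p_x^2Z'-(\p_xZ')^2-2\p_xZ'\,\p_x(\bar S+Z)=f_1\cos\omega t+f_2\cos2\omega t+O(\omega^{-1}M^{K'}),
\]
with an absolute $K'$ that does not depend on~$\omega$. Take $\omega=M^{K'+1}$. The functions $Z$, $Z'$, $V'$ are tame and vanish outside the support of~$\chi$. Hence $(\bar S+Z+Z',V')$ is a $k$-approximation.\qed

\subsection{Completion of the proof of Theorem~\ref{t:cost}}
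Let $N$ be large and $M=N^5$. The interval $[T-N^{-3},T-\frac12N^{-3}]$ contains at least $(4N^3\tau)^{-1}$ non-overlapping intervals of length~$\tau$. On one of them, say $[t_*,t_*+\tau]$, the integral of $\|h\|$ is at most $CN^3\tau\le CN^{-7}$. Put
\[
S_0=\log\HH\bigl(\RR_{t_*}(u_0,h)\bigr),\qquad \hat S=\log\HH(\hat u).
\]
These functions depend continuously on $(u_0,\hat u)$ and, by Lemma~\ref{l:smooth}(i), lie in a fixed ball of~$H^1$. Let $(\bar S,V)$ be the $2$-approximation provided by Lemmas~\ref{l:four} and~\ref{l:remove}. Define $\eta(t)=-2\p_xV(t-t_*)$ on $[t_*,t_*+\tau]$ and $\eta=0$ elsewhere. Tameness gives the continuity of~$\varPsi_N$ and the first bound in~\eqref{cost}.

Let $S$ solve~\eqref{HJ} with potential $V_h(t)+V(t-t_*)$ and $S(t_*)=S_0$. Compare it with~$\bar S$, which solves~\eqref{HJ} with potential $\NN(\bar S)$. By~\eqref{comp} and~\eqref{approx},
\[
\|S(t_*+\tau)-\hat S\|_\infty\le CN^{-5/2}.
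\]
The remaining time $\theta=T-t_*-\tau$ lies in $[\frac12N^{-3},N^{-3}]$. With $\tilde h=h(T-\theta+\cdot)$, Lemma~\ref{l:smooth}(ii) gives
\[
\|\RR_T(u_0,h+\eta)-\RR_\theta(\hat u,\tilde h)\|\le CN^{-1}.
\]
Finally, $v=\PN\hat u$ is a stationary solution for the force $-v''+vv'$, whose norm is at most~$CN^2$. The Lipschitz continuity of the solution map yields
\[
\|\RR_\theta(\hat u,\tilde h)-v\|\le C\bigl(\|\hat u-v\|+\|\tilde h\|_{L^1(J_\theta,L^2)}+N^2\theta\bigr)\le C\e_N(\hat u).
\]
The second bound in~\eqref{cost} follows.\qed

\subsection{Functionals and the lower bound}
\begin{proof}[Proof of Corollary~\ref{c:func}]
By Brouwer's theorem, a continuous map $\varPhi$ from a closed Euclidean ball of radius~$r$ to the ambient space takes the centre as a value, provided that $|\varPhi(y)-y|\le r$ for all~$y$. Write $u_N(v)=\RR_T(u_0,h+\varPsi_N(u_0,v))$.

(a) Use Theorem~\ref{t:cost} with $R+1$ in place of~$R$, and take $N_0$ so large that $r=C\e_N(0)\le1$. For $y$ in the range of~$\PN$ with $\|y-\PN\hat u\|\le r$, we have $\|u_N(y)-y\|\le r$. So one such~$y$ satisfies $\PN u_N(y)=\PN\hat u$, and then $\|u_N(y)-\hat u\|\le2r+\|\hat u-\PN\hat u\|$.

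(b) Choose a ball $B$ about $F(\hat u)$, of radius~$r$, on which $\|F^{-1}(y)-\hat u\|<\e/2$. Since $\KK=F^{-1}(B)$ is compact, there is $\delta\in(0,\e/2)$ such that $|F(u)-F(v)|\le r$ whenever $v\in\KK$ and $\|u-v\|\le\delta$. Take $N\ge N_0$ with $C\sup_\KK\e_N\le\delta$, and apply the above observation to $\varPhi=F\circ u_N\circ F^{-1}$. Under the additional hypotheses, $r$ and~$\delta$ can be taken proportional to~$\e$, and $N\le C\e^{-1/s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
For large~$N$, the $N$th cosine coefficient of $\HH(N^{-s}\sin Nx)$ is at least $2c_1N^{-s-1}$, with $c_1>0$. Since $\HH:L^2\to H^1$ is Lipschitz continuous on bounded sets, that of $\HH(\RR_T(0,\eta))$ is at least $c_1N^{-s-1}$ if $c$ is small. Let $\psi$ solve~\eqref{heat} with $\psi(0)=1$ and $V=\frac12\eta_1\cos x+\frac14\eta_2\cos2x$, and let $A=\|\eta\|_{L^1(J_T,E)}$. Lemma~\ref{l:growth} with $r\equiv2$ gives $|\psi(T)|_2\le e^{CA}$, while~\eqref{comp} gives $\psi(T)\ge e^{-CA}$. Therefore $c_1N^{-s-1}2^N\le e^{2CA}$.
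\end{proof}

\section{Exact controllability}\label{s3}
\subsection{Main result}
\begin{definition}
For $\rho>0$, let $\aA_\rho$ be the set of $u\in L^2$ such that $\log|\HH(u)|_r=O(r^\rho)$ as $r\to\infty$. For $\mu>1$, let $\UU_\mu\subset L^1(J_T,E)$ be the space of measurable controls satisfying~\eqref{Umu} for some~$C$.
\end{definition}

Expanding in Chebyshev polynomials, one sees that $u\in\aA_\rho$ if and only if $\HH(u)=f(\cos x)$ with $f$ entire and $|f(y)|\le C\exp(C|y|^\rho)$. In that case $u=2\nu\sin x\,(f'/f)(\cos x)$. For $\rho<1$, the theorems of Hadamard and Lindel\"of \cite[Chapter~I]{L} show that such functions~$f$ are exactly the products $f(0)\prod_j(1-y/y_j)$ with $|y_j|\ge cj^{1/\rho}$. Thus $\aA_{1/\mu}$ is the set described in~\eqref{poles}.

\begin{theorem}\label{t:exact}
Let $T,\nu>0$, and let $h\in L^1(J_T,L^2)$ vanish on $[T_0,T]$ for some $T_0<T$. Then, for every $\mu>1$ and every $u_0\in L^2$,
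\[
\{\RR_T(u_0,h+\eta):\eta\in\UU_\mu\}=\aA_{1/\mu}.
\]
Each state of $\aA_{1/\mu}$ is reached by a control in~$\UU_\mu$ that is smooth on $[0,T)$.
\end{theorem}

\begin{corollary}\label{c:Lp}
Let $h$ be as in Theorem~\ref{t:exact} and let $u_0\in L^2$.

{\rm(a)} Controls with $\eta_1\in L^1$ and $\eta_2\in L^\infty$ reach every state of $\bigcup_{\rho<1}\aA_\rho$ at time~$T$, and no state outside~$\aA_1$.

{\rm(b)} Let $1\le p\le\infty$ and $\rho_p=(2-1/p)^{-1}$. Controls in $L^p(J_T,E)$ reach every state of $\bigcup_{\rho<\rho_p}\aA_\rho$ at time~$T$, and no state outside~$\aA_{2\rho_p}$.
\end{corollary}

For example, $\sin3x\notin\aA_2$, so for such~$h$ no integrable control reaches this state.

\begin{corollary}\label{c:traj}
Let $h\in L^1(J_T,L^2)$. Suppose that $h=h_1(t)\sin x$ on a non-degenerate interval $[T_0,T_1]\subset J_T$, with $h_1$ bounded (possibly zero). Then for any $u_0,\hat u_0\in L^2$ there is $\eta\in L^\infty(J_T,E)$ such that $\RR_T(u_0,h+\eta)=\RR_T(\hat u_0,h)$.
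\end{corollary}

\begin{proof}
Let $h'$ equal $h$ on $[T_0,T_1]$ and zero elsewhere. Apply Theorem~\ref{t:exact} on $J_{T_1}$ with the force $h-h'$ and $\mu=2$. Since $h'\in\UU_2$, the state $\RR_{T_1}(\hat u_0,h)$ lies in~$\aA_{1/2}$. It is therefore equal to $\RR_{T_1}(u_0,h-h'+\eta')$ for some $\eta'\in\UU_2$. Extend $\eta=\eta'-h'$ by zero after~$T_1$.
\end{proof}

The rest of this section proves Theorem~\ref{t:exact} and Corollary~\ref{c:Lp}.

\subsection{Growth of reachable states}
Let $\eta\in L^1(J_T,E)$ and $u(t)=\RR_t(u_0,h+\eta)$. On $[T_0,T]$ we have $u=-2\p_x\psi/\psi$, where $\psi$ solves~\eqref{heat} with $V=\frac12\eta_1\cos x+\frac14\eta_2\cos2x$. Moreover, $|\psi(T_0)|_1<\infty$ because $\psi(T_0)\in H^1$. For $\mu>0$ and $0<\delta\le1$, apply Lemma~\ref{l:growth} with
\[
r(t)=\Bigl(\frac{T-T_0+\delta}{T-t+\delta}\Bigr)^\mu .
\]
The maximum over~$k$ is at most $\frac14\mu^2(T-t+\delta)^{-2}$, so
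\begin{equation}\label{nec}
\log|\psi(T)|_{r(T)}\le\frac C\delta+C\int_{T_0}^T\Bigl(\frac{|\eta_1(t)|}{(T-t+\delta)^{\mu}}+\frac{|\eta_2(t)|}{(T-t+\delta)^{2\mu}}\Bigr)dt .
\end{equation}
Since $r(T)\ge c\,\delta^{-\mu}$, we get $u(T)\in\aA_{1/\mu}$ whenever the integral in~\eqref{nec} is $O(1/\delta)$.

This is the case for $\eta\in\UU_\mu$ with $\mu>1$, because $\int_0^\infty s^{m-2}(s+\delta)^{-m}ds=C_m/\delta$ for $m>1$. One inclusion of Theorem~\ref{t:exact} follows. The integral is also $O(1/\delta)$ if $\eta_1\in L^1$, $\eta_2\in L^\infty$ and $\mu=1$. By H\"older's inequality, the same is true if $\eta\in L^p$ and $2\mu=2-1/p$. This gives the negative assertions of Corollary~\ref{c:Lp}. The positive ones follow from the theorem, since $\UU_\mu\subset L^1\times L^\infty$ for $\mu>1$ and $\UU_\mu\subset L^p$ for $\mu>2-1/p$.

\subsection{Reduction to one dyadic step}\label{s:red}
Fix $\mu>1$ and $\hat u\in\aA_{1/\mu}$, and put $\hat\psi=\HH(\hat u)$. Since $\hat\psi$ has mean value~$1$, we have $|\hat\psi|_r\ge1$. We look for a solution of~\eqref{heat} of the form $\psi=e^{\alpha(t)\cos x}P$, where
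\begin{equation}\label{P}
\p_tP=\p_x^2P-2\alpha(t)\sin x\,\p_xP+\beta(t)\cos x\,P .
\end{equation}
A direct computation gives $V=(\dot\alpha+\alpha+\beta)\cos x-\alpha^2\sin^2x$, which corresponds to the control
\begin{equation}\label{eta}
\eta=2(\dot\alpha+\alpha+\beta)\sin x+2\alpha^2\sin2x .
\end{equation}
If $\beta=2n\alpha$, then~\eqref{P} leaves $\PP_n$ invariant. We use small perturbations of these solutions to pass from degree~$n$ to degree~$2n$ in a time of order~$1/n$. The modes up to~$n$ are not controlled during this step. Their initial values are determined backwards from the target.

Let $n$ run over large powers of~$2$. Given a large number~$\Lambda$, set
\[
\theta_n=\frac{2\log\Lambda}n,\quad t_n=T-\theta_n,\quad \Gamma=\Lambda^{24},\quad R_n=c\,n^\mu,\quad \gamma_n=\frac n{\Gamma R_n}.
\]
Because $\hat u\in\aA_{1/\mu}$, we can fix $c>0$ so small that, for all large~$n$,
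\begin{equation}\label{target}
|\hat\psi|_{\Gamma R_n}\le e^n .
\end{equation}
Let $\KK_n$ be the set of $p\in\PP_n$ for which $\tilde p=e^{\theta_n\p_x^2}p$ satisfies
\begin{align}
|\Pi_{n/2}(\tilde p-\hat\psi)|_r&\le(e^{\gamma_nr}-1)\,|\hat\psi|_r\quad\text{for }1\le r\le\Gamma R_n,\label{K1}\\
|\tilde p-\Pi_{n/2}\tilde p|_{R_n}&\le\Lambda^{-11n},\label{K2}
\end{align}
and let $\DD_n=\{\xi:|\xi|_{R_n}\le\Lambda^{-14n}\}$. For large~$n$, these sets are convex and compact in~$L^2$. They contain $p_n^0=e^{-\theta_n\p_x^2}\Pi_{n/2}\hat\psi$ and~$0$, respectively.

We have $e^{k^2\theta_n}\le\Lambda^{2k}$ for $k\le n$. Hence, for large~$n$ and $p\in\KK_n$,
\[
|p-p_n^0|_1\le|\tilde p-\Pi_{n/2}\hat\psi|_{\Lambda^2}\le(e^{\gamma_n\Lambda^2}-1)|\hat\psi|_{\Lambda^2}+\Lambda^{-11n}.
\]
Also $|p_n^0-\hat\psi|_1\to0$ by dominated convergence. Since $\gamma_n\to0$, we conclude that
\begin{equation}\label{conv}
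\sup\bigl\{|p+\xi-\hat\psi|_1:p\in\KK_n,\ \xi\in\DD_n\bigr\}\to0\quad\text{as }n\to\infty .
\end{equation}

\begin{proposition}\label{p:step}
If $\Lambda$ is large enough, then for all large~$n$ there is a continuous map
\[
\KK_{2n}\times\DD_n\to\KK_n\times\DD_{2n},\qquad(p',\xi)\mapsto(p,\xi'),
\]
with the following property. For each $(p',\xi)$ there are $\alpha,\beta\in C_0^\infty(t_n,t_{2n})$ such that the solution of~\eqref{P} with $P(t_n)=p+\xi$ satisfies $P(t_{2n})=p'+\xi'$, and
\begin{equation}\label{size}
n|\alpha|+|\dot\alpha|+|\beta|\le Cn^{2-\mu},
\end{equation}
where $C$ does not depend on $n$, $p'$, $\xi$.
\end{proposition}

Assuming this proposition, let us reach~$\hat u$. Take $n_0$ so large that the proposition applies for $n\ge n_0$, that $t_{n_0}>T_0$, and that all elements of $\KK_{n_0}$ are positive; the last property follows from~\eqref{conv}. By compactness, there is $\tau_0\in(0,t_{n_0}-T_0)$ such that $p^-=e^{-\tau_0\p_x^2}p$ is positive for all $p\in\KK_{n_0}$. The states $-2\p_xp^-/p^-$ form a compact subset of~$L^2$.

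Apply Theorem~\ref{t:cost} to these targets on $[0,t_{n_0}-\tau_0]$, and denote by $v(p)$ the state obtained. Then use zero control until~$t_{n_0}$. Writing $\langle p\rangle$ for the mean value of~$p$, define
\[
\xi^0(p)=e^{\tau_0\p_x^2}\bigl(\langle p\rangle\HH(v(p))-p^-\bigr).
\]
The function $p+\xi^0(p)$ is a positive multiple of $\HH(u(t_{n_0}))$, and $\xi^0$ is continuous. The operator $e^{\tau_0\p_x^2}$ is bounded from $L^2$ to the space with norm $|\cdot|_{R_{n_0}}$. Hence $\xi^0$ maps $\KK_{n_0}$ into~$\DD_{n_0}$, provided that $N$ in Theorem~\ref{t:cost} is large enough.

Consider the compact convex set $\prod_{n\ge n_0}(\KK_n\times\DD_n)$, with the product topology. We map it into itself as follows. The new value of $\xi_{n_0}$ is $\xi^0(p_{n_0})$, and the new value of $(p_n,\xi_{2n})$ is the image of $(p_{2n},\xi_n)$ under the map of Proposition~\ref{p:step}. This map is continuous, so it has a fixed point by the Schauder--Tychonoff theorem.

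At the fixed point, the consecutive pieces fit together. They form a solution of~\eqref{P} on $[t_{n_0},T)$ with $P(t_n)=p_n+\xi_n$ for all~$n$. Define $\eta$ on this interval by~\eqref{eta}. Since $T-t$ is comparable to $1/n$ on $[t_n,t_{2n}]$, estimate~\eqref{size} shows that $\eta\in\UU_\mu$, and $\eta$ is smooth on $[0,T)$. By Proposition~\ref{p:CH}, the solution $u(t)=\RR_t(u_0,h+\eta)$ satisfies $\HH(u(t_n))=P(t_n)/\langle P(t_n)\rangle$, which tends to~$\hat\psi$ by~\eqref{conv}. As $\eta$ is integrable, $u$ is continuous up to time~$T$. Thus $\HH(u(T))=\hat\psi$, that is, $u(T)=\hat u$.

It remains to prove Proposition~\ref{p:step}.

\subsection{A finite-dimensional control problem}
Fix $\chi\in C_0^\infty(0,1)$ such that $|\chi|\le1$, $\chi=1$ on $[\frac18,\frac38]$, and $\int_0^1\chi=0$. For $n\ge1$, put $X=-2\sin x\,\p_x+2n\cos x$. Then
\begin{equation}\label{X}
X\cos kx=(n-k)\cos(k+1)x+(n+k)\cos(k-1)x,
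\end{equation}
so $X\PP_n\subset\PP_n$. For $R\ge1$, $\kappa\in(0,1]$ and $w\in C[0,1]$, let
\[
\LL_w(s)=\frac\kappa n\,\p_x^2+\frac{\chi(s)}R\,X+\frac{2w(s)}R\cos x .
\]
Denote by $U_w(s,s')$ the propagator, from time~$s'$ to time~$s$, of the ordinary differential equation $\p_sP=\Pi_{16n}\LL_w(s)P$ in~$\PP_{16n}$. In this subsection $\PP_{16n}$ carries the norm $|\cdot|_R$, and all constants are absolute. For $\|w\|_\infty\le1$, the generator has norm at most~$Cn$. Hence, for all $s,s'\in[0,1]$ and $\|w\|_\infty,\|w'\|_\infty\le1$,
\begin{equation}\label{U}
\|U_w(s,s')\|\le e^{Cn},\qquad\|U_w(s,s')-U_{w'}(s,s')\|\le e^{Cn}\|w-w'\|_\infty .
\end{equation}

\begin{proposition}\label{p:fd}
There is an absolute constant~$C_*$ with the following property. Let $q,\xi\in\PP_{16n}$ satisfy
\[
\tfrac12\le|\Pi_nq|_R\le e^{2n},\qquad\delta:=|q-\Pi_nq|_R+|\xi|_R\le e^{-C_*n}.
\]
Then there is $w\in C_0^\infty(0,1)$ with $\|w\|_\infty\le1$, continuous in $(q,\xi)$ for the supremum norm, such that
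\[
p:=U_w(0,1)q-\xi\in\PP_n,\qquad|p-U_0(0,1)\Pi_nq|_R\le e^{C_*n}\delta .
\]
\end{proposition}

\begin{proof}
{\it Step 1: Linearisation}. We use the basis $e_k=R^{-k}\cos kx$, in which $|\cdot|_R$ is the $\ell^1$ norm. Let $Q=I-\Pi_n$, and let $B$ be multiplication by $2R^{-1}\cos x$ followed by~$\Pi_{16n}$. The curve $z(s)=U_0(s,1)\Pi_nq$ lies in~$\PP_n$; denote its coordinates by~$z_k(s)$. Duhamel's formula gives
\[
Q\bigl(U_w(0,1)q-\xi\bigr)=\Theta(w)-Lw,
\]
where
\begin{align*}
Lw&=\int_0^1w(s)g(s)\,ds,\qquad g(s)=QU_0(0,s)Bz(s),\\
\Theta(w)&=QU_0(0,1)Qq-Q\xi-\int_0^1w(s)\,QU_0(0,s)B\bigl(U_w(s,1)q-z(s)\bigr)ds .
\end{align*}
Since $Bz-z_ne_{n+1}\in\PP_n$ and $U_0$ preserves~$\PP_n$, we have the factorisation
\begin{equation}\label{g}
g(s)=z_n(s)\,QU_0(0,s)e_{n+1}.
\end{equation}

{\it Step 2: A right inverse for~$L$}. For $s=\frac14+\theta$ with $|\theta|\le\frac18$, the operator $\Pi_{16n}\LL_0(s)$ is a constant tridiagonal matrix~$A$. By~\eqref{X}, $Ae_0=2ne_1$ and, with the convention $e_{16n+1}=0$,
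\[
Ae_k=(n-k)e_{k+1}-\frac{\kappa k^2}n\,e_k+\frac{n+k}{R^2}\,e_{k-1},\qquad k\ge1 .
\]
We apply Lemma~\ref{l:tri} twice, with $D=256n$.

First take $f_i(\theta)=z_{n+1-i}(\frac14+\theta)$, $1\le i\le n+1$. These functions solve a tridiagonal system in which the coefficient of $f_{i+1}$ in~$f_i'$ is at least~$i$. By~\eqref{U}, $\max_i|f_i(0)|\ge e^{-Cn}$. Therefore $|z_n|\ge e^{-Cn}$ on $[\frac18,\frac38]$, outside a set of measure at most~$\frac1{16}$.

Next let $\ell$ be a linear functional of norm one on $Q\PP_{16n}$, and take
\[
f_i(\theta)=\ell\bigl(QU_0(0,\tfrac14)e^{-\theta A}e_{n+i}\bigr),\qquad1\le i\le15n .
\]
The same expression vanishes for $i=0$, by invariance of~$\PP_n$. So these functions also solve a tridiagonal system, and the coefficient of $f_{i+1}$ in~$f_i'$ equals~$i$. On $Q\PP_{16n}$, the operator $QU_0(0,\frac14)$ has the inverse $QU_0(\frac14,0)$, whence $\max_i|f_i(0)|\ge e^{-Cn}$. Since $f_1(\theta)=\ell(QU_0(0,s)e_{n+1})$, this quantity is at least $e^{-Cn}$ in modulus on $[\frac18,\frac38]$, outside a set of measure at most~$\frac1{16}$.

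By~\eqref{g}, $|\ell(g(s))|\ge e^{-Cn}$ on a subset of $[\frac18,\frac38]$ of measure at least~$\frac18$. The $\ell^1$, $\ell^2$ and $\ell^\infty$ norms differ by factors at most~$15n$. Hence the Gram matrix $G=\int_0^1\chi^2gg^{\mathsf T}ds$ satisfies $\|G^{-1}\|\le e^{Cn}$. The formula
\[
(L^+y)(s)=\chi^2(s)\,g(s)^{\mathsf T}G^{-1}y
\]
defines a right inverse of~$L$ with values in $C_0^\infty(0,1)$. It depends continuously on~$q$, and $\|L^+y\|_\infty\le e^{Cn}|y|_R$.

{\it Step 3: Contraction}. It suffices to solve $w=L^+\Theta(w)$. By~\eqref{U}, there is $C_1$ such that $\|L^+\Theta(0)\|_\infty\le e^{C_1n}\delta$, and such that $L^+\Theta$ has Lipschitz constant at most $e^{C_1n}(\varrho+\delta)$ on the ball $\|w\|_\infty\le\varrho\le1$. Take $\varrho=\frac14e^{-C_1n}$. If $\delta\le\frac18e^{-2C_1n}$, then $L^+\Theta$ maps this ball into itself with Lipschitz constant at most~$\frac12$. Its fixed point is continuous in $(q,\xi)$ and satisfies $\|w\|_\infty\le2e^{C_1n}\delta$. The bound on~$p$ follows from~\eqref{U} and the identity
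\[
p-U_0(0,1)\Pi_nq=\bigl(U_w(0,1)-U_0(0,1)\bigr)q+U_0(0,1)Qq-\xi .\qedhere
\]
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{t:exact}}
We prove Proposition~\ref{p:step}. Set $R=R_n$ and $\kappa=\Lambda^{-57}$. Apart from the one in~\eqref{size}, the constants~$C$ below depend on~$\mu$ only. We choose $\Lambda$ large in terms of them, and then take $n$ large; in particular, $R\ge\Lambda^4$.

The interval $[t_n,t_{2n}]$ is divided into an active part of length $\kappa/n$, followed by a passive part of length
\[
\tau=\frac{\log\Lambda-\kappa}n\ge\frac{\log\Lambda}{2n}.
\]
On the passive part, $\alpha=\beta=0$. On the active part we put $s=n(t-t_n)/\kappa$ and
\[
\alpha=\frac n{\kappa R}\,\chi(s),\qquad\beta=\frac{2n}{\kappa R}\bigl(n\chi(s)+w(s)\bigr).
\]
Equation~\eqref{P} becomes $\p_sP=\LL_w(s)P$, and~\eqref{size} holds as soon as $\|w\|_\infty\le1$.

\smallskip
{\it Step 1: Definition of the map}. Let $p'\in\KK_{2n}$ and $\xi\in\DD_n$. Set $\tilde p'=e^{\theta_{2n}\p_x^2}p'$ and
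\[
q=e^{-\tau\p_x^2}p'=e^{-(\theta_n-\kappa/n)\p_x^2}\tilde p'\in\PP_{2n}.
\]
By~\eqref{K1} for~$\KK_{2n}$ and by~\eqref{target},
\begin{equation}\label{low}
|\Pi_n\tilde p'|_r\le e^{\gamma_{2n}r}|\hat\psi|_r\le e^{2n}\quad\text{for }1\le r\le\Gamma R .
\end{equation}
Hence $|\Pi_nq|_R\le|\Pi_n\tilde p'|_{\Lambda^2R}\le e^{2n}$. By~\eqref{conv}, $|\Pi_nq|_R\ge\langle p'\rangle\ge\frac12$. Since $e^{k^2\theta_n}\le\Lambda^{8n}$ for $k\le2n$, inequality~\eqref{K2} for~$\KK_{2n}$ gives
\[
|q-\Pi_nq|_R\le\Lambda^{8n}\Lambda^{-22n}=\Lambda^{-14n}.
\]
If $\Lambda\ge2e^{C_*}$, Proposition~\ref{p:fd} applies to $(q,\Pi_{16n}\xi)$. It provides $w$ and $p\in\PP_n$ such that
\begin{equation}\label{pm}
p+\Pi_{16n}\xi=U_w(0,1)q,\qquad|p-m|_R\le\Lambda^{-13n},
\end{equation}
where $m=U_0(0,1)\Pi_nq$. Let $P$ be the solution of~\eqref{P} with $P(t_n)=p+\xi$, and put $\xi'=P(t_{2n})-p'$. The pair $(p,\xi')$ depends continuously on $(p',\xi)$ in~$L^2$.

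\smallskip
{\it Step 2: $p\in\KK_n$}. Let $z(s)=U_0(s,1)\Pi_nq$ and $\sigma(s)=R^{-1}\int_0^s\chi$. With $\vartheta(s)=\theta_n-\kappa s/n$, define a curve in~$\PP_n$ by
\[
y(s)=e^{\vartheta(s)\p_x^2}e^{-\sigma(s)X}z(s).
\]
Because $\sigma(0)=\sigma(1)=0$, we have $y(1)=\Pi_n\tilde p'$ and $y(0)=\tilde m:=e^{\theta_n\p_x^2}m$. Differentiation gives
\[
\p_sy=\frac\kappa n\,e^{\vartheta\p_x^2}W_{\sigma}\,e^{-\vartheta\p_x^2}y,\qquad W_\sigma=e^{-\sigma X}\p_x^2e^{\sigma X}-\p_x^2 .
\]
By Lemma~\ref{l:conj}, $W_\sigma$ changes frequencies by at most~$2$. Conjugation by $e^{\vartheta\p_x^2}$ therefore multiplies each of its matrix entries by at most $e^{4n\theta_n}=\Lambda^8$. By the same lemma, for $1\le r\le\Gamma R$ the generator of this equation has $|\cdot|_r$-norm at most
\[
C\kappa\Lambda^8n\,\Gamma\,\frac rR=C\kappa\Lambda^8\Gamma^2\gamma_nr=C\Lambda^{-1}\gamma_nr .
\]
Thus $|y(0)-y(1)|_r\le(e^{C\Lambda^{-1}\gamma_nr}-1)|y(1)|_r$. Together with~\eqref{low} and~\eqref{K1} for~$\KK_{2n}$, this yields
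\begin{equation}\label{m}
|\tilde m-\Pi_n\hat\psi|_r\le(e^{\gamma'r}-1)|\hat\psi|_r,\qquad\gamma'=(2^{1-\mu}+C\Lambda^{-1})\gamma_n .
\end{equation}
Since $\mu>1$ and $\gamma_n$ decays only polynomially, we have $\gamma'+\Lambda^{-n}\le\gamma_n$ for large $\Lambda$ and~$n$.

For $r\le\Gamma R$, inequality~\eqref{pm} implies that
\[
|\Pi_{n/2}(\tilde p-\tilde m)|_r\le\Gamma^{n/2}\Lambda^{-13n}=\Lambda^{-n}\le(e^{\gamma_nr}-e^{\gamma'r})|\hat\psi|_r .
\]
Adding~\eqref{m}, we obtain~\eqref{K1}. Next, \eqref{m} and~\eqref{target} give $|\tilde m|_{\Gamma R}\le e^{2n}$. Hence
\[
|\tilde p-\Pi_{n/2}\tilde p|_R\le\Gamma^{-n/2}e^{2n}+\Lambda^{-13n}\le\Lambda^{-11n},
\]
which is~\eqref{K2}.

\smallskip
{\it Step 3: $\xi'\in\DD_{2n}$}. On the active part, the difference $d(s)=P(s)-U_w(s,1)q$ satisfies
\[
\p_sd=\LL_wd+F,\qquad d(0)=\xi-\Pi_{16n}\xi,
\]
where $F=(I-\Pi_{16n})\LL_wU_w(s,1)q$. Both $d(0)$ and~$F$ contain only frequencies above~$16n$, and their $|\cdot|_R$-norms are at most~$e^{Cn}$. For $r_0\in[e^2,R]$, apply Lemma~\ref{l:growth} with $r(s)=r_0e^{-2s}$. The maximum over~$k$ there is zero, and the remaining growth rate is at most $2n+2$. We obtain
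\begin{equation}\label{d}
|d(1)|_{r_0/e^2}\le e^{Cn}(r_0/R)^{16n}.
\end{equation}

Now $\xi'=e^{\tau\p_x^2}d(1)$ and $R_{2n}=2^\mu R$. For $k\ge8n$ we use $e^{-k^2\tau}\le\Lambda^{-4k}$ and~\eqref{d} with $r_0=R$. For $k<8n$ we use~\eqref{d} with $r_0=e^2$. Since $R\ge\Lambda^4$, this gives
\[
|\xi'|_{R_{2n}}\le e^{Cn}\bigl(2^\mu e^2\Lambda^{-4}\bigr)^{8n}+e^{Cn}(2^\mu R)^{8n}(e^2/R)^{16n}\le e^{Cn}\Lambda^{-32n}.
\]
For large~$\Lambda$ the right-hand side is at most $\Lambda^{-28n}$, so $\xi'\in\DD_{2n}$. This proves Proposition~\ref{p:step}, and with it Theorem~\ref{t:exact}.\qed

\section{Appendix}
\subsection{A lower bound for tridiagonal systems}
We use Cartan's minimum modulus theorem \cite[Chapter~I, Theorem~11]{L} in the following form. There is an absolute constant~$c_0$ such that every entire function~$g$ with $g(0)=1$ satisfies
\[
|g(\theta)|\ge\Bigl(\max_{|\theta'|\le4e}|g(\theta')|\Bigr)^{-c_0}
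\]
for $|\theta|\le2$, outside a family of discs whose radii add up to at most~$\frac1{32}$.

\begin{lemma}\label{l:tri}
Let $1\le d\le D$, and let $(a_{ij})$ be a tridiagonal $d\times d$ matrix with $|a_{ij}|\le D$ and $|a_{i,i+1}|\ge i$. If $f_i'=\sum_ja_{ij}f_j$ for $1\le i\le d$, then
\[
|f_1(\theta)|\ge e^{-CD}\max_i|f_i(0)|
\]
for $\theta\in[-\frac18,\frac18]$ outside a set of measure at most~$\frac1{16}$. The constant~$C$ is absolute.
\end{lemma}

\begin{proof}
We may assume that $\max_i|f_i(0)|=1$. The functions $f_i$ are entire, and $|f_i(\theta)|\le e^{3D|\theta|}$. Let $m=|f_1(\theta_0)|$ be the maximum of $|f_1|$ on the closed unit disc. We claim that
\begin{equation}\label{ind}
|f_{i+1}^{(l)}(0)|\le m\,D^l\,\frac{(3D)^i}{i!}\qquad\text{for }i+l\le d-1 .
\end{equation}
For $i=0$ this is Cauchy's inequality, since $l!\le D^l$. For $i\ge1$, with the convention $f_0=0$, the $i$th equation gives
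\[
i\,|f_{i+1}^{(l)}(0)|\le|f_i^{(l+1)}(0)|+D|f_i^{(l)}(0)|+D|f_{i-1}^{(l)}(0)| .
\]
The sequence $(3D)^j/j!$ increases for $j\le d$. So, by induction, each term on the right is at most $mD^{l+1}(3D)^{i-1}/(i-1)!$, which proves~\eqref{ind}.

Taking $l=0$ in~\eqref{ind}, we get $m\ge e^{-3D}$. The function $g(\theta)=f_1(\theta_0+\theta)/f_1(\theta_0)$ is then bounded by $e^{39D}$ for $|\theta|\le4e$, and Cartan's theorem gives the result.
\end{proof}

\subsection{Conjugation of the second derivative}
\begin{lemma}\label{l:conj}
Let $R\ge1$ and $|\sigma|\le1/R$. In the basis $\{\cos kx\}$ of~$\PP_n$, the matrix of $W_\sigma=e^{-\sigma X}\p_x^2e^{\sigma X}-\p_x^2$ has zero entries for $|k-k'|>2$. Moreover, there is an absolute constant~$C$ such that
\[
|W_\sigma f|_r\le Cn^2\Bigl(\frac rR+\frac{r^2}{R^2}\Bigr)|f|_r\qquad\text{for }f\in\PP_n,\ r\ge1 .
\]
\end{lemma}

\begin{proof}
We work in the space of trigonometric polynomials $\sum_{|k|\le n}c_ke^{ikx}$ with the norm $\sum|c_k|r^{|k|}$, which coincides with $|\cdot|_r$ on~$\PP_n$. This space is invariant under $\p_x$, $X$, and
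\[
Z=[\p_x,X]=-2\cos x\,\p_x-2n\sin x .
\]
We have $Ze^{ikx}=i(n-k)e^{i(k+1)x}-i(n+k)e^{i(k-1)x}$, so $\|Z\|\le2nr$. Also $\|\p_x\|\le n$. A direct computation shows that $[Z,X]=4\p_x$. Hence $J(\sigma)=e^{-\sigma X}\p_xe^{\sigma X}$ satisfies $J''=4J$, $J(0)=\p_x$, $J'(0)=Z$. Therefore
\[
J(\sigma)=\p_x+Y,\qquad Y=(\cosh2\sigma-1)\,\p_x+\tfrac12\sinh2\sigma\,Z .
\]
The operator $Y$ changes frequencies by at most~$1$, and $\|Y\|\le Cnr/R$. Since $W_\sigma=\p_xY+Y\p_x+Y^2$, both assertions follow.
\end{proof}

\end{document}
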